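# Sharp Limits to Richardson Extrapolation of Values and Feedback Policies in an Upwind Markov Chain Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy Richardson extrapolation can add to the upwind Markov chain approximation of a deterministic exit time problem. The data are smooth, the dimension is $n\ge2$, and we work in a region of strong regularity whose trajectories exit through a flat, grid aligned piece of the boundary. There the feedback controls converge locally uniformly with order $1$, and the extrapolated values with order $3/2$. We construct an eikonal problem and an open set such that no extrapolation from meshes $h,2h,\dots,Mh$ improves either order on any open subset of it. In particular, the error need not have a full asymptotic expansion. For an open dense set of data, extrapolation gives order $3/2+1/(2n)$ for the values and, where no component of the optimal control vanishes, order $1+1/(2n)$ for the feedback. Both exponents are best possible on a nonempty open set of data.

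## 1 Introduction

In this paper we show that a standard numerical method for deterministic optimal control cannot in general be extrapolated to second order, even where the value function is smooth, and we find the orders that can be reached. The problem is to leave a bounded domain in $\mathbb R^n$ at least cost, with a running cost that is quadratic in the velocity. The method replaces the trajectories by a Markov chain with one sided jumps on a grid of mesh $h$ [2]. For isotropic costs it is the Rouy–Tourin scheme for the eikonal equation [10], which underlies fast marching.

Dupuis and Szpiro [4] proved that the discrete feedback controls $u^h$ converge to the optimal feedback $u^0$ in regions of strong regularity with a flat, grid aligned exit boundary. Their theorem gives no rate, although their experiments suggest order one. They also announced a full asymptotic expansion of the discrete values $V^h$ in these regions, modeled on the small noise expansions of Fleming [5] (see also [6]). The sequel [12] derives high order expansions and second order methods on a subset of the domain where the solution is smooth. As we recall it, that analysis assumes that the components of $u^0$ stay away from zero; none of its statements is used here. Such an assumption confines the velocity of each trajectory to one orthant, and we ask what is true without it.

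We keep the hypotheses of [4]. By an extrapolation we mean a linear combination of the results for meshes $h,2h,\dots,Mh$, with $M$ fixed. The weights sum to one and may depend on $h$ and on the problem, but not on the point. The best order in the maximum norm is governed by the zeros of the components of $u^0$ along optimal trajectories:

| Class of problems | Values | Feedback controls |
|---|---|---|
| All | $3/2$ | $1$ |
| Zeros of multiplicity at most $k$, where $k\ge2$ | $3/2+1/(2k)$ | $1+1/(2k)$ |
| Generic in dimension $n$ | $3/2+1/(2n)$ | $1+1/(2n)$ |

These orders are achieved by $2V^h-V^{2h}$ and $2u^h-u^{2h}$ on compact subsets of the region. For feedback orders above one, we also require that no component of $u^0$ vanish on the compact set itself. Each row is shown to be sharp by an eikonal problem on a box. In the first example the obstruction is dense in an open set, so it cannot be avoided by passing to a smaller open dense set. The example for the last row survives all small smooth perturbations of the data. In the plane it gives the orders $7/4$ and $5/4$, and the extrapolated feedback has order at most $7/4$ even in $L^1$.

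The reason is that the leading truncation error contains the factors $|u_i^0|$. When it is integrated along trajectories, a zero of multiplicity $k$ leaves a singularity of degree $1+1/k$ in the first error coefficient, at initial conditions far from that zero. The chain blurs the singularity over a distance of order $\sqrt h$. Different meshes produce linearly independent profiles, which cannot cancel.

Error expansions for nonlinear schemes that depend smoothly on their arguments go back to Strang [11], and we borrow his device of comparing the numerical solution with a corrected exact solution. Gyöngy and Krylov [7] justify extrapolation to any order for linear degenerate equations when the scheme has smooth coefficients. Banks and Aslam [1] study Richardson's method when the exact solution itself is discontinuous. The Gaussian approximation that we use is the central limit theorem of Kurtz [8]. We have not found the above exponents, for smooth solutions, in earlier work. Our lower bounds concern extrapolation of this scheme, and do not rule out other high order methods.

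Section 2 describes the control problem and the geometric conditions. Section 3 introduces the approximation and proves first order estimates. Section 4 isolates the singular part of the error. The sharp bounds are proved in Section 5, and Section 6 contains the examples and the result on generic problems.

We use the following notation. The unit vectors are $e_i$, the Euclidean norm is $\|\cdot\|$, and $u^\pm$ are the componentwise positive and negative parts of $u$. We write $D_i$ and $D_{ii}$ for partial derivatives and
$$D_i^{h,\pm}f(x)=\pm\big(f(x\pm he_i)-f(x)\big)/h .$$
We take $\operatorname{sgn}0=0$. The letters $C$ and $\kappa$ denote positive constants, independent of $h$ and of the points considered, which may change from line to line. All estimates are for sufficiently small $h$.

## 2 The Limit Problem

Let $n\ge 2$, and let $G\subset\mathbb R^n$ be bounded and open, with uniform interior and exterior cone conditions. The data $a,b,c$ are $C^\infty$ on $\mathbb R^n$. The matrix $a(x)$ is symmetric and positive definite, $b(x)$ is a vector, and $c>0$ on $\overline G$. Put
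$$L(x,u)=\tfrac12\langle u-b(x),a^{-1}(x)(u-b(x))\rangle+c(x).$$
The value $V^0(x)$ is the infimum of $\int L(X,\dot X)\,dt$, taken up to the exit time from $G$, over paths starting at $x$. We call the problem *eikonal* if $a=I$ and $b=0$.

As in [4], a relatively open set $Q\subset\overline G$ is a *region of strong regularity* if the following hold:

1. Each $x\in Q$ has a unique optimal trajectory $X_x$, which remains in $Q$ and meets $\partial G$ nontangentially.
2. The function $V^0$ is $C^\infty$ on $Q$.
3. The optimal trajectories are generated by a feedback $u^0\in C^\infty(Q)$.

On such a region $u^0=b-aDV^0$, and the dynamic programming equation takes the form
$$L(x,u)+\langle u,DV^0(x)\rangle=\tfrac12\langle u-u^0(x),a^{-1}(x)(u-u^0(x))\rangle .\tag{2.1}$$
The following normalized form of the boundary hypothesis of [4] is in force throughout.

**Assumption 2.1** *The set $\Gamma=Q\cap\partial G$ lies in $\{x_n=0\}$, and $G$ coincides with $\{x_n>0\}$ near each point of $\Gamma$.*

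The exit time $\tau(x)=\tau_x$ and the exit point $z_x$ are smooth on $Q$, and $\langle u^0,D\tau\rangle=-1$. Define
$$\varphi=\frac12\sum_{i=1}^n|u_i^0|\,D_{ii}V^0,\qquad V^1(x)=\int_0^{\tau_x}\varphi(X_x(t))\,dt,\tag{2.2}$$
$$Q^*=\{x\in Q\cap G:\ u_i^0(x)\ne0\text{ for all }i\}.$$

**Lemma 2.2** *For each compact $K\subset Q$ there is a smooth $\zeta\ge0$, with compact support in $Q$, such that $\zeta\ge4$ on $K$ and $\langle u^0,D\zeta\rangle\ge\zeta$.*

**Proof.** The map $x\mapsto(z_x,\tau_x)$ is a diffeomorphism onto a relatively open set $O\subset\Gamma\times[0,\infty)$. If $(z,t)\in O$, then $\{z\}\times[0,t]\subset O$. In these coordinates $\langle u^0,D\rangle=-\partial_t$. Take a smooth $\chi\ge0$ with compact support in $O$ which is positive on the image of $K$. A large multiple of $e^{-t}\int_t^\infty\chi(z,s)\,ds$ has the required properties. ■

**Remark 2.3** Each estimate below involves only a compact subset of $Q$. When convenient, we alter $V^0$, $u^0$ and $\tau$ outside a relative neighborhood of that subset, so that they become smooth compactly supported functions on $\mathbb R^n$. Then $X_x(t)$ is defined for all $t$, and $\varphi$ is globally Lipschitz.

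The *multiplicity* of a zero of $t\mapsto u_j^0(X_x(t))$ is the least $l$ for which $\langle u^0,D\rangle^lu_j^0$ is nonzero at the corresponding point.

**Definition 2.4** A compact set $K\subset Q$ has *type $k$* if, for all $x\in K$ and all $j$, every zero of $u_j^0(X_x(\cdot))$ in $[0,\tau_x]$ has multiplicity at most $k$. Every compact set has type $\infty$. We always write $\alpha=1/k$, with $\alpha=0$ for $k=\infty$.

By continuity, a set of type $k$ has a compact relative neighborhood of type $k$.

**Lemma 2.5** *If $K$ has type $k$, then for all $x\in K$, all $j$ and all $\varepsilon>0$,*
$$\int_0^{\tau_x}\min\big(1,\ \varepsilon^3|u_j^0(X_x(t))|^{-3}\big)\,dt\le C\varepsilon^\alpha .$$
*The same bound holds for one component on any closed piece of a trajectory on which its zeros have multiplicity at most $k$.*

**Proof.** We may assume $k<\infty$. By compactness there is $\delta>0$ such that, on every time interval of length at most $\delta$, some derivative of $g=u_j^0(X_x(\cdot))$ of order $l\in\{0,\dots,k\}$ has modulus at least $\delta$ throughout. For $l\ge1$, the set $\{|g|\le r\}$ has measure at most $C_l(r/\delta)^{1/l}$ in such an interval, by the one dimensional sublevel set estimate [3]. Hence $\{|g|\le r\}$ has total measure at most $Cr^\alpha$ for all $r>0$. The integral is therefore at most $C\sum_{m\ge0}8^{-m}(2^m\varepsilon)^\alpha$. ■

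Our lower bounds hold near the following initial conditions.

**Definition 2.6** Let $x_0\in Q^*$ and $X=X_{x_0}$.

(i) For $2\le k<\infty$, the point $x_0$ is *grazing of order $k$* if there are $i$ and $t_0\in(0,\tau_{x_0})$ with
$$u_i^0(X(t))=\gamma(t-t_0)^k+O(|t-t_0|^{k+1}),\qquad\gamma\ne0,$$
such that $Du_i^0$ and $D_{ii}V^0$ are nonzero at $X(t_0)$, and all other zeros of the components of $u^0$ along $X$ have multiplicity less than $k$. We put
$$\nu=\tfrac{k}{k+1}\,|\gamma|^{-\alpha}D_{ii}V^0(X(t_0)).$$

(ii) The point $x_0$ is *grazing of order $\infty$* if there are $i$ and $0<t_0<t_1<\tau_{x_0}$ with the following properties. For $t\in[t_0,t_1]$ we have $u_i^0(X(t))=0$ and $Du_i^0(X(t))=\lambda(t)e_i$, and
$$\nu=\frac12\int_{t_0}^{t_1}D_{ii}V^0(X(t))\,|\lambda(t)|\,e^{\int_{t_0}^t\lambda}\,dt\ne0 .$$
For almost every other pair $(j,t)$, either $u_j^0(X(t))\neq0$ or $D_{jj}V^0(X(t))=0$.

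## 3 The Markov Chain Approximation

Put $G^h=G\cap h\mathbb Z^n$, and $K^h=K\cap G^h$ for any set $K$. Under the control $u$, the chain jumps by $\pm he_i$ at rate $u_i^\pm/h$. Its generator is
$$\mathcal L_u^hf=\langle u^+,D^{h,+}f\rangle-\langle u^-,D^{h,-}f\rangle .$$
The discrete value function [2, 9] vanishes off $G^h$ and satisfies
$$\min_u\big[\mathcal L_u^hV^h(x)+L(x,u)\big]=0,\qquad x\in G^h.\tag{3.1}$$
Let $u^h(x)$ be any minimizer. The only convergence result that we take from earlier work is the following; see [2] and [4, Theorem 4.2].

**Theorem 3.1** *As $h\to0$, $\max_{G^h}|V^h-V^0|\to0$.*

We abbreviate
$$\mathcal L^hf(x)=\mathcal L^h_{u^0(x)}f(x),\qquad w^h=(V^h-V^0)/h .$$
If $K\subset Q$ is compact, Assumption 2.1 implies that every lattice edge issuing from $K^h$ lies in $Q$. An endpoint of such an edge which is not in $G^h$ lies on $\Gamma$, where $w^h=0$.

**Lemma 3.2** *Let $K\subset Q$ be compact, let $x\in K^h$, and suppose that $\|D^{h,\pm}w(x)\|\le C$. Then $F(u)=\mathcal L_u^h(V^0+hw)(x)+L(x,u)$ satisfies, with $u^0=u^0(x)$,*
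$$F(u^0)=h\big(\mathcal L^hw(x)+\varphi(x)\big)+O(h^2),$$
$$F(u)\ge F(u^0)+\kappa\|u-u^0\|^2-Ch\|u-u^0\| .$$

**Proof.** The function $F$ is the sum of the right side of (2.1) and
$$\mathcal L_u^h(V^0+hw)(x)-\langle u,DV^0(x)\rangle .$$
This expression is Lipschitz in $u$ with constant $Ch$. Its value at $u^0$ follows from $D_i^{h,\pm}V^0=D_iV^0\pm\frac h2D_{ii}V^0+O(h^2)$. ■

The next lemma reduces the nonlinear problem to a linear one.

**Lemma 3.3** *For compact $K\subset Q$, the following hold on $K^h$:*
$$|w^h|+\|D^{h,\pm}w^h\|\le C,\qquad|\mathcal L^hw^h+\varphi|\le Ch,\qquad\|u^h-u^0\|\le Ch .$$

**Proof.** Take $\zeta$ from Lemma 2.2 and put $N=\{\zeta>1\}$. We construct a solution of $\mathcal L^hw+\varphi=0$ on $N^h$ with bounded differences, and then compare $V^0+hw$ with $V^h$.

*Linear Problem:* Choose a smooth $\chi:Q\to[0,1]$ with compact support and with $\chi=1$ on $N$. Extend it by zero to $\overline G$, and put $\Omega=\{\chi>0\}$. For $\Lambda>1$, consider
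$$\mathcal Aw:=\chi\mathcal L^hw-\Lambda(1-\chi)w=-\chi\varphi\ \text{ on }\Omega^h,\qquad w=0\ \text{ off }\Omega^h.\tag{3.2}$$
We have $\mathcal A\tau\le-\chi/2$ on $\Omega^h$. By the maximum principle, (3.2) has a unique solution, and $|w|\le2\tau\sup|\varphi|$ on $\Omega^h$. The equation holds trivially on the rest of $G^h$. The weight $\rho=e^{\Lambda\tau}$ satisfies $\mathcal A\rho\le-(\Lambda-1)\rho$ on $G^h$.

Let $m$ be the maximum of $|D_j^{h,+}w(x)|/\rho(x)$ over all $j$ and all lattice points $x$. Suppose that $m>0$ and that it is attained at $(j,x)$. Put $d=D_j^{h,+}w$. One of the points $x$ and $x+he_j$ lies in $\Omega^h$. If the other lies on $\Gamma$, the bound on $w$ gives $|d(x)|\le C$.

Otherwise we subtract the equations at these two points and obtain
$$|\mathcal Ad(x)|\le C_1m\rho(x)+C\Lambda ,$$
where $C_1$ depends only on $n$ and the Lipschitz constant of $\chi u^0$. On the other hand $|d|\le m\rho$, with equality at $x$, so
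$$\operatorname{sgn}(d(x))\,\mathcal Ad(x)\le m\,\mathcal A\rho(x)\le-(\Lambda-1)m\rho(x).$$
With $\Lambda=C_1+2$, we get $m\le C$ in both cases. Thus $w$ has bounded differences.

*Comparison:* Apply Lemma 3.2 to this $w$. On $N^h$ it gives
$$|F(u^0)|\le Ch^2,\qquad F(u)\ge\kappa\|u-u^0\|^2-Ch^2.\tag{3.3}$$
Fix $r>0$ such that $\langle u,D\zeta\rangle\ge\frac12$ and $\langle u,D\tau\rangle\le-\frac12$ on $N$ whenever $\|u-u^0\|\le r$. Put $g=(2-\zeta)^+$. For these $u$, Taylor's formula gives
$$\mathcal L_u^h(g^3)\le-\tfrac32g^2+Ch(g+h)\le Ch^2 .$$
Let $B=\delta g^3+\Lambda'h^2\tau$, with $0<\delta\le1$. Then
$$\mathcal L_u^hB\le(C-\Lambda'/4)h^2\quad\text{if }\|u-u^0\|\le r,$$
$$|\mathcal L_u^hB|\le C(\delta+\Lambda'h^2)\|u-u^0\|^2\quad\text{if }\|u-u^0\|>r .$$
Fix $\delta$ small and $\Lambda'$ large, and write $W=V^0+hw$. By (3.3), on $N^h$ we have
$$\mathcal L^h(W+B)+L(x,u^0)<0<\mathcal L_u^h(W-B)+L(x,u)\quad\text{for all }u.\tag{3.4}$$

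Consider a neighbor of $N^h$ which is not in $N^h$. Either it lies on $\Gamma$, where $V^h=W=0$, or it satisfies $\zeta\le1$, so that $B\ge\delta$. In both cases $|V^h-W|\le B$ there, by Theorem 3.1.

A positive maximum of $V^h-W-B$ in $N^h$ would contradict (3.1) and the first inequality in (3.4). A positive maximum of $W-B-V^h$ would contradict the second, with $u=u^h(x)$. Hence $|V^h-W|\le B$ on $N^h$.

Since $g=0$ near $K$, we have $|w^h-w|\le Ch$ on $K^h$ and at its neighbors. This proves the first assertion. We may now apply Lemma 3.2 to $w^h$ itself. The relation $0=F(u^h)\le F(u^0)$ gives $\|u^h-u^0\|\le Ch$ and $0\le F(u^0)\le Ch^2$, which are the other two assertions. ■

In $Q^*$ every coordinate of the chain fluctuates. This has a smoothing effect, which we measure by a Poisson integration by parts in the manner of Bismut's formula.

**Lemma 3.4** *Let $B\subset Q^*$ be a closed ball and $B_1$ a smaller concentric ball. If $|f|+|\mathcal L^hf|\le A$ on $B^h$, then $\|D^{h,\pm}f\|\le CAh^{-1/2}$ on $B_1^h$.*

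**Proof.** After reflections, all components of $u^0$ are positive on $B$. Extend $u^0|_B$ to a bounded Lipschitz field $v$ on $\mathbb R^n$ with all $v_i\ge\kappa$. Multiplying $f$ by a cutoff, we may assume that $f$ has finite support and that $|f|+|\langle v,D^{h,+}f\rangle|\le CA$ on the whole lattice. Put $m=\max\|D^{h,+}f\|$.

Fix a lattice point $x$, and let $\dot\xi=v(\xi)$ with $\xi(0)=x$. Let $Y_t=x+h\Pi(t)$, where the $\Pi_i$ are independent Poisson processes with means $\lambda_i(t)=(\xi_i(t)-x_i)/h$. Fix $j$ and put $\pi_t=\Pi_j(t)/\lambda_j(t)-1$. For bounded $g$,
$$ED_j^{h,+}g(Y_t)=h^{-1}E[g(Y_t)\pi_t].$$
Moreover $E\pi_t^2\le Ch/t$ and $E\|Y_t-\xi(t)\|^2\le Cht$. Dynkin's formula for $D_j^{h,+}f$ now gives
$$hD_j^{h,+}f(x)=E[f(Y_T)\pi_T]-\int_0^TE\big[\langle v(\xi(t)),D^{h,+}f(Y_t)\rangle\,\pi_t\big]dt .$$
The inner product has modulus at most $CA+Cm\|Y_t-\xi(t)\|$. By the Cauchy–Schwarz inequality,
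$$m\le CA(hT)^{-1/2}+CA(T/h)^{1/2}+CTm .$$
A small fixed $T$ completes the proof. ■

**Corollary 3.5** *Put $\varrho_i=\frac12\operatorname{sgn}(u_i^0)D_{ii}V^0$. On compact subsets of $Q^*$, all second difference quotients of $w^h$ are $O(h^{-1/2})$, and*
$$u^h=u^0-ha\,(\varrho+D^{h,+}w^h)+O(h^{3/2}).\tag{3.5}$$

**Proof.** Taking differences in $\mathcal L^hw^h=-\varphi+O(h)$ shows that $\mathcal L^hD_j^{h,+}w^h$ is bounded. Thus Lemma 3.4 applies to $D_j^{h,+}w^h$.

By Lemma 3.3, $u^h$ lies in the same open orthant as $u^0$. The first order condition in (3.1) is therefore $u^h=b-aq$, where $q_i=D_i^{h,\pm}V^h$ according to the sign of $u_i^0$. We expand the differences of $V^0$ and use $D_i^{h,-}w^h=D_i^{h,+}w^h+O(\sqrt h)$. ■

## 4 Preliminary Asymptotic Results

The goal of this section is Lemma 4.1, which describes $w^h$ up to an affine function. Fix a compact $K\subset Q$, take $\zeta$ from Lemma 2.2, and apply Remark 2.3 to its support. Put $T=1+\max_K\tau$.

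For $x\in K^h$, let $X^h$ be the chain on all of $h\mathbb Z^n$ with generator $\mathcal L^h$, started at $x$. For $y\in K$ put
$$\Delta(t)=X^h(t)-X_y(t),\qquad\varepsilon^2=\|x-y\|^2+h .$$
We also allow $h=0$, with $K^0=K$, $X^0=X_x$ and $w^0=V^1$.

The remainder in the linearization of the absolute value is
$$\beta(m,d)=|m+d|-|m|-d\operatorname{sgn}m .$$
It equals $2(|d|-|m|)^+$ if $md<0$, equals $|d|$ if $m=0$, and is zero otherwise.

**Lemma 4.1** *There is a bounded function $p:K\to\mathbb R^n$, independent of $h$, such that*
$$w^h(x)=V^1(y)+\langle p(y),x-y\rangle+\frac12\sum_j\int_0^{\tau_y}D_{jj}V^0\;E\beta\big(u_j^0,\langle Du_j^0,\Delta(t)\rangle\big)\,dt+O(\varepsilon^2),\tag{4.1}$$
*where the coefficients in the integral are evaluated at $X_y(t)$. Furthermore,*
$$0\le E\beta\big(u_j^0,\langle Du_j^0,\Delta(t)\rangle\big)\le C\varepsilon\min\big(1,\varepsilon^3|u_j^0|^{-3}\big).\tag{4.2}$$

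We first record the fluctuation estimates. Part (ii) below is a form of Kurtz's theorem [8], and we prove it because we need uniformity in the initial condition.

**Lemma 4.2** (i) *Let $J_y(t)$ be the Jacobian of $y\mapsto X_y(t)$. Then*
$$E\sup_{t\le T}\|\Delta(t)\|^4\le C\varepsilon^4,\qquad E\Delta(t)=J_y(t)(x-y)+O(\varepsilon^2)\quad(t\le T).$$

(ii) *Let $h>0$ and $x=y+\sqrt h\,\xi$, and let $\dot\theta=-\sum_j\theta_jDu_j^0(X_y)$. Uniformly for $t\le T$, $y\in K$, and bounded $\xi$ and $\theta$,*
$$Ee^{\mathbf i\langle\theta(t),\Delta(t)\rangle/\sqrt h}=\exp\Big(\mathbf i\langle\theta(0),\xi\rangle-\frac12\int_0^t\sum_j|u_j^0(X_y)|\,\theta_j^2\,ds\Big)+O(\sqrt h).$$

**Proof.** We have
$$\Delta(t)=x-y+\int_0^t\big[u^0(X^h)-u^0(X_y)\big]ds+m(t),$$
where $m$ is a martingale, equal to zero if $h=0$. Its quadratic variation is $h^2$ times the number of jumps, and this number is dominated by a Poisson variable of mean $C/h$. The Burkholder and Gronwall inequalities give the fourth moment bound. Taking expectations and linearizing $u^0$ about $X_y$ gives the formula for the mean.

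For (ii), put $f(t,x')=\exp(\mathbf i\langle\theta(t),x'-X_y(t)\rangle/\sqrt h)$. By Taylor's formula and the equation for $\theta$, at $x'=X^h(t)$ we have
$$(\partial_t+\mathcal L^h)f=-\frac f2\sum_j|u_j^0(X_y)|\theta_j^2+O\big(\sqrt h+\|\Delta\|+\|\Delta\|^2/\sqrt h\big).$$
The error has expectation $O(\sqrt h)$. Solving the resulting linear equation for $Ef(t,X^h(t))$ proves the claim. ■

**Lemma 4.3** *For $x\in K^h$, $\;w^h(x)=\int_0^{\tau_x}E\varphi(X^h(t))\,dt+O(h)$.*

**Proof.** For $h=0$ this is (2.2). Let $h>0$ and $y=x$. Put $N=\{\zeta>1\}$, and let $S$ be the minimum of $T$ and the exit time of $X^h$ from $N^h$. Then
$$\tau(X^h(S))=\tau_x-S+m_1+O(h),\qquad\zeta(X^h(S))\ge4+m_2-Ch,\tag{4.3}$$
where the martingale terms have mean zero and variance at most $Ch$.

If $X^h(S)\notin\Gamma$, then either $S=T$ or $\zeta(X^h(S))\le1$. These cases force $m_1\ge\frac12$ and $m_2\le-2$, respectively. Hence $P[X^h(S)\notin\Gamma]\le Ch$. Since $\tau=0$ on $\Gamma$, (4.3) gives
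$$|E(S-\tau_x)|+E(S-\tau_x)^2\le Ch.\tag{4.4}$$

Apply Lemma 3.3 to the support of $\zeta$. Since $w^h=0$ on $\Gamma$, Dynkin's formula yields
$$w^h(x)=E\int_0^S\varphi(X^h)\,dt+O(h).$$
Finally, because $\varphi$ is Lipschitz,
$$\Big|\int_{\tau_x}^S\varphi(X^h)\,dt-\varphi(z_x)(S-\tau_x)\Big|\le C|S-\tau_x|\Big(|S-\tau_x|+\sup_{t\le T}\|\Delta(t)\|\Big).$$
By (4.4) and Lemma 4.2, replacing $S$ by $\tau_x$ changes the expected integral by $O(h)$. ■

**Proof of Lemma 4.1.** We start from Lemma 4.3. By Lemma 4.2 and the smoothness of $\tau$,
$$\int_{\tau_y}^{\tau_x}E\varphi(X^h)\,dt=\varphi(z_y)\langle D\tau(y),x-y\rangle+O(\varepsilon^2).$$
Put
$$q=\frac12\sum_j\big(\operatorname{sgn}(u_j^0)\,D_{jj}V^0\,Du_j^0+|u_j^0|\,DD_{jj}V^0\big).$$
Expanding the smooth functions $u_j^0$ and $D_{jj}V^0$ about $X_y(t)$ gives
$$\varphi(X^h(t))=\varphi+\langle q,\Delta\rangle+\frac12\sum_jD_{jj}V^0\,\beta\big(u_j^0,\langle Du_j^0,\Delta\rangle\big)+O(\|\Delta\|^2).$$
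We take expectations and integrate over $[0,\tau_y]$. This proves (4.1), with
$$p(y)=\varphi(z_y)D\tau(y)+\int_0^{\tau_y}J_y(t)^{\mathsf T}q(X_y(t))\,dt .$$
The bound (4.2) follows from $0\le\beta(m,d)\le2\min(|d|,d^4/|m|^3)$ and Lemma 4.2. ■

## 5 Sharp Orders for Extrapolation

The principal results are Theorems 5.1 and 5.3. The first bounds the remainder after one term of the expansion. The second shows that near a grazing point no extrapolation has a higher order.

**Theorem 5.1** *Let Assumption 2.1 hold, and let $K\subset Q$ be compact and of type $k\in\{1,2,\dots,\infty\}$.*

(i) *On $K^h$,*
$$\|u^h-u^0\|\le Ch,\qquad|V^h-V^0-hV^1|\le Ch^{(3+\alpha)/2}.$$

(ii) *If $k<\infty$ and $K\subset Q^*$, then $V^1$ is $C^{1,\alpha}$ near $K$. With $u^1=-a(\varrho+DV^1)$,*
$$\|u^h-u^0-hu^1\|\le Ch^{1+\alpha/2}\quad\text{on }K^h.$$

*Consequently $2V^h-V^{2h}-V^0=O(h^{(3+\alpha)/2})$ on $K^{2h}$. If $K\subset Q^*$, then also $2u^h-u^{2h}-u^0=O(h^{1+\alpha/2})$ there.*

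**Proof.** Lemmas 4.1 and 2.5, applied to a compact neighborhood of $K$ of type $k$, give
$$|w^h(x)-V^1(y)-\langle p(y),x-y\rangle|\le C(\|x-y\|^2+h)^{(1+\alpha)/2}.\tag{5.1}$$
Part (i) follows from the case $x=y$ and Lemma 3.3.

Under the hypotheses of (ii), the case $h=0$ of (5.1) shows that $V^1$ is $C^{1,\alpha}$ near $K$. There $\langle u^0,DV^1\rangle=-\varphi$, and $\varphi$ is smooth. Put $\varepsilon=\sqrt h$ and $\tilde V=V^1*\eta_\varepsilon$, where $\eta_\varepsilon$ is an even mollifier of radius $\varepsilon$. Then
$$|\tilde V-V^1|\le C\varepsilon^{1+\alpha},\qquad\|D\tilde V-DV^1\|\le C\varepsilon^\alpha,\qquad\|D^2\tilde V\|\le C\varepsilon^{\alpha-1}.$$
We also have
$$\langle u^0,D\tilde V\rangle(x)+\varphi*\eta_\varepsilon(x)=\int\langle u^0(x)-u^0(y),DV^1(y)\rangle\,\eta_\varepsilon(x-y)\,dy=O(\varepsilon^{1+\alpha}).$$
For the last step, replace $DV^1(y)$ by $DV^1(x)$ and use the evenness of $\eta_\varepsilon$.

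It follows that $\mathcal L^h\tilde V=-\varphi+O(\varepsilon^{1+\alpha})$. Thus Lemma 3.4 applies to $w^h-\tilde V$, with $A=C\varepsilon^{1+\alpha}$, on finitely many balls covering $K$. We obtain $D^{h,+}w^h=DV^1+O(\varepsilon^\alpha)$, and (3.5) proves (ii). ■

We next identify the singular part of the error. Let $x_0$ be grazing of order $k$, with the notation of Definition 2.6. Choose $s_1>0$ such that $X([0,s_1])\subset Q^*$. Let $\theta$ solve
$$\dot\theta=-\sum_j\theta_jDu_j^0(X),\qquad\theta(t_0)=\begin{cases}Du_i^0(X(t_0)),&k<\infty,\\ e_i,&k=\infty,\end{cases}$$
and put
$$\sigma(s)^2=\int_s^{t_0}\sum_j|u_j^0(X(t))|\,\theta_j(t)^2\,dt .$$
The vector $\theta$ never vanishes, so $\sigma>0$ on $[0,s_1]$. Finally, define
$$\Phi(d)=\begin{cases}\nu|d|^{1+\alpha},&k\text{ odd or }k=\infty,\\ 2\nu|d|^{1+\alpha}1_{\{\gamma d<0\}},&k\text{ even}.\end{cases}$$

**Lemma 5.2** *Let $Z$ be a standard normal variable. Uniformly for $s\in[0,s_1]$, $y=X(s)$, and lattice points $x=y+\sqrt h\,\xi$ with $\xi$ bounded,*
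$$w^h(x)=V^1(y)+\langle p(y),x-y\rangle+h^{(1+\alpha)/2}\Big[E\Phi\big(\langle\theta(s),\xi\rangle+\sigma(s)Z\big)+o(1)\Big].$$

**Proof.** It suffices to consider sequences $h\to0$ along which $s$ and $\xi$ converge. Let $Y=\langle\theta(s),\xi\rangle+\sigma(s)Z$, evaluated at the limits. We use (4.1), shifting time so that the chain starts at time $s$ and the reference trajectory is $X$. Since $\alpha\le\frac12$, the remainder $O(h)$ is negligible.

*Finite Order:* Choose an interval $I$ about $t_0$ on which $|u_i^0(X(t))|\ge\frac12|\gamma||t-t_0|^k$. By (4.2) and Lemma 2.5, all of the sum in (4.1) except the integral over $I$ with $j=i$ is $O(h^{(1+1/(k-1))/2})$. This is also negligible.

In the remaining integral put $t=t_0+h^{\alpha/2}r$. For fixed $r$, we have $u_i^0(X(t))/\sqrt h\to\gamma r^k$. By Lemma 4.2, the variables $\langle Du_i^0(X(t)),\Delta(t)\rangle/\sqrt h$ converge in law to $Y$ and have bounded fourth moments.

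The function $\beta$ is positively homogeneous of degree one and is continuous where $m\ne0$. By (4.2), the rescaled integrand is at most $C\min(1,|r|^{-3k})$. Hence the contribution to (4.1), divided by $h^{(1+\alpha)/2}$, converges to
$$\tfrac12D_{ii}V^0(X(t_0))\;E\int_{\mathbb R}\beta(\gamma r^k,Y)\,dr .$$
This equals $E\Phi(Y)$, because
$$\int_0^\infty2(|d|-|\gamma|r^k)^+dr=\tfrac{2k}{k+1}|\gamma|^{-\alpha}|d|^{1+\alpha}.$$

*Infinite Order:* After division by $\sqrt h$, the integrands in (4.1) are bounded, and by (4.2) they tend to zero wherever $u_j^0\ne0$. Thus only $j=i$ and $t\in[t_0,t_1]$ contribute.

On this interval $\theta(t)=\exp(-\int_{t_0}^t\lambda)\,e_i$, so $\sum_j|u_j^0|\theta_j^2=0$. By Lemma 4.2, $\langle\theta(t),\Delta(t)\rangle/\sqrt h$ converges in law to $Y$ for each such $t$. Since $Du_i^0=\lambda(t)\exp(\int_{t_0}^t\lambda)\,\theta(t)$ and $\beta(0,d)=|d|$, the limit is $\nu E|Y|$. ■

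Fix an integer $M\ge1$ and put $H=M!\,h$. The lattice $H\mathbb Z^n$ is common to the meshes $h,2h,\dots,Mh$. We measure errors by
$$\|f\|_{q,U}=\Big(H^n\sum_{x\in U\cap H\mathbb Z^n}\|f(x)\|^q\Big)^{1/q},$$
with the maximum when $q=\infty$.

**Theorem 5.3** *Let Assumption 2.1 hold, and let the open set $U\subset Q^*$ contain a point which is grazing of order $k\in\{2,3,\dots,\infty\}$. For each $M$ there are $\kappa,h_0>0$ such that, for all $h\le h_0$, all $1\le q\le\infty$, and all real $\mu_1,\dots,\mu_M$ with sum one,*
$$\Big\|\sum_{m=1}^M\mu_mV^{mh}-V^0\Big\|_{q,U}\ge\kappa\,h^{\frac32+\frac\alpha2+\frac{n-1}{2q}},$$
$$\Big\|\sum_{m=1}^M\mu_mu^{mh}-u^0\Big\|_{q,U}\ge\kappa\,h^{1+\frac\alpha2+\frac{n-1}{2q}}.$$

**Proof.** Take $s_1$ so small that $X([0,s_1])\subset U$. For $s\in[0,s_1]$, let $[f]_s$ be the average of $\|f\|$ over the points of $H\mathbb Z^n$ in the cube $X(s)+\sqrt h\,[-1,1]^n$. Put $|\mu|=\sum|\mu_m|\ge1$ and
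$$\mathcal E=\sum_mm\mu_mw^{mh}=h^{-1}\Big(\sum_m\mu_mV^{mh}-V^0\Big).$$
Apply Lemma 5.2 with each mesh $mh$, and use the homogeneity of $\Phi$. On the cube, $\mathcal E(X(s)+\sqrt h\,\xi)$ equals an affine function plus
$$h^{(1+\alpha)/2}\big[\Psi_{\mu,s}(\langle\theta(s),\xi\rangle)+|\mu|\,o(1)\big],$$
where
$$\Psi_{\mu,s}(d)=\sum_mm\mu_m\,E\Phi\big(d+\sqrt m\,\sigma(s)Z\big).$$

We claim that for every $\mu\ne0$, the function $\Psi_{\mu,s}$ is not affine on any interval. Otherwise, being analytic, it would be affine on $\mathbb R$. Its Fourier transform
$$\widehat\Phi(\omega)\sum_mm\mu_me^{-m\sigma(s)^2\omega^2/2}$$
would then be supported at the origin. The sum is a nonzero polynomial in $e^{-\sigma(s)^2\omega^2/2}$, so it has finitely many real zeros. Thus the distribution $\widehat\Phi$ would have finite support. By homogeneity this support would be $\{0\}$, and $\Phi$ would be a polynomial. This is false, which proves the claim.

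It follows that, for small $h$, all $s$ and $\mu$, and every affine function $\ell$,
$$[\mathcal E-\ell]_s\ge\kappa|\mu|\,h^{(1+\alpha)/2}.\tag{5.2}$$
Indeed, suppose that the ratio of the left side to $|\mu|h^{(1+\alpha)/2}$ tends to zero along a sequence $h\to0$. We may assume that $s$ and $\mu/|\mu|$ converge. The rescaled affine parts of $\mathcal E-\ell$ have bounded averages of their moduli, hence bounded coefficients, and we may assume that they converge too. The averages are Riemann sums, so in the limit $\Psi_{\mu,s}(\langle\theta(s),\xi\rangle)$ is affine on $[-1,1]^n$ for some $\mu\neq 0$. Since $\theta(s)\ne0$, this contradicts the claim.

*Values:* Taking $\ell=0$ in (5.2) gives
$$\Big[\sum_m\mu_mV^{mh}-V^0\Big]_s\ge\kappa h^{(3+\alpha)/2}.\tag{5.3}$$

*Feedback Controls:* By Corollary 3.5, $D^{mh,+}w^{mh}=D^{H,+}w^{mh}+O(\sqrt h)$. On the cube, $\varrho=\varrho(X(s))+O(\sqrt h)$. With the constant vector $v_s=\varrho(X(s))\sum_m m\mu_m$, formula (3.5) becomes
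$$\sum_m\mu_mu^{mh}-u^0=-ha\,(D^{H,+}\mathcal E+v_s)+O(|\mu|h^{3/2}).$$
Apply the discrete Poincaré inequality on the cube to $\mathcal E(x)+\langle v_s,x\rangle$. Together with (5.2), it gives $[D^{H,+}\mathcal E+v_s]_s\ge\kappa|\mu|h^{\alpha/2}$. Since $\alpha<1$,
$$\Big[\sum_m\mu_mu^{mh}-u^0\Big]_s\ge\kappa h^{1+\alpha/2}.\tag{5.4}$$

The first component of $\dot X$ is bounded away from zero on $[0,s_1]$. We can therefore choose at least $\kappa h^{-1/2}$ disjoint cubes, with total discrete volume at least $\kappa h^{(n-1)/2}$. The theorem follows from (5.3), (5.4) and Hölder's inequality. ■

In particular, allowing fractional powers of $h$ does not restore the expansion.

**Corollary 5.4** *Let $U$ be as in Theorem 5.3. There are no exponents $0<r_1<\dots<r_N$ and functions $W_l$, independent of $h$, such that*
$$V^h=V^0+\sum_{l=1}^Nh^{r_l}W_l+o(h^{(3+\alpha)/2})$$
*uniformly on $U^h$. Likewise, $u^h$ has no such expansion with remainder $o(h^{1+\alpha/2})$.*

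**Proof.** Put $r_0=0$ and $M=N+1$. The generalized Vandermonde matrix $(m^{r_l})$ is nonsingular. Hence there are weights with sum one which cancel all $N$ terms, contrary to Theorem 5.3 with $q=\infty$. ■

## 6 Examples and Generic Problems

We now show that grazing points occur. The examples are specified through their value functions, by means of the following verification argument.

**Lemma 6.1** *Let $W\in C^\infty(\mathbb R^n)$ vanish on $\{x_n=0\}$, and let $K\subset\{x_n>0\}$ be compact. Suppose that each solution of $\dot X=-DW(X)$ starting in $K$ reaches $\{x_n=0\}$, with $D_nW>0$ at the first such point. Then there is an eikonal problem on a box, with a region of strong regularity $Q\supset K$ satisfying Assumption 2.1, such that $V^0=W$ on $Q$.*

**Proof.** The union of these trajectories is compact, and it has a compact neighborhood $\Sigma\subset\mathbb R^n$ on which $DW\ne0$. Choose $R$ with $\Sigma\subset(-R,R)^n$, and let $G=(-R,R)^{n-1}\times(0,R)$. Let $\tilde W$ be the product of $W$ and a cutoff which is supported in $(-R,R)^n$ and equals one near $\Sigma$.

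Take a smooth $\psi\ge0$ whose zero set is $\Sigma$, and put $c=\frac12\|D\tilde W\|^2+\psi>0$. A path from $x$ to $\partial G$ has cost
$$\tilde W(x)+\int\big(\tfrac12\|\dot X+D\tilde W(X)\|^2+\psi(X)\big)dt .$$
Let $Q$ consist of the points of $\overline G$ whose trajectory under $-DW$ stays in the interior of $\Sigma$ until it reaches $\{x_n=0\}$, with $D_nW>0$ there. This set is relatively open and forward invariant. The formula shows that these trajectories are the unique optimal ones, and that $V^0=W$ on $Q$. ■

In both examples we write $x=(x',y)$, with $y=x_n$.

**Example 1:** Our first example places a straight piece of trajectory in each of infinitely many thin layers. For $m\ge1$, let $\chi_m\in C^\infty(\mathbb R)$ be positive on $I_m=(2^{-m},2^{1-m})$ and zero elsewhere. Let $\chi_0$ be smooth, positive on $(1,\infty)$, and zero elsewhere. Put
$$W=y+\varepsilon_0\chi_0(y)\sum_{j<n}x_j+\frac12\sum_{m\ge1}\varepsilon_m\chi_m(y)(x_1-q_m)^2 .$$
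Choose the $\varepsilon_m>0$ so small that, for every choice of $q_m\in[-1,1]$, the series converges locally with all derivatives and $\|DW-e_n\|\le\frac18$ on $[-1,1]^{n-1}\times[0,2]$.

Let $K=[-\frac12,\frac12]^{n-1}\times[\frac32,2]$, and let $U$ be its interior. Trajectories from $K$ satisfy $|dx_j/dy|\le\frac17$ for $j<n$, so they keep $|x_j|<1$ until they reach $y=0$. Thus Lemma 6.1 applies, and $K\subset Q^*$.

For $x\in U$, let $r(x)$ be the first coordinate of the point where the trajectory crosses $y=1$. This map is a submersion and does not depend on the $q_m$. Choose distinct numbers $r_m$ which are dense in $r(U)$. Then $\bigcup_mr^{-1}(r_m)$ is dense in $U$.

Below $y=1$, the pair $(x_1,y)$ solves an autonomous planar system. Define $q_m$ recursively as the first coordinate of the point where the planar trajectory through $(r_m,1)$ enters the layer $y\in I_m$. This involves only $q_1,\dots,q_{m-1}$.

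Suppose that $r(x)=r_m$. In the $m$th layer,
$$u_1^0=-\varepsilon_m\chi_m(y)(x_1-q_m).$$
The trajectory from $x$ therefore has $x_1=q_m$ throughout that layer. There $u_1^0=0$, $Du_1^0=-\varepsilon_m\chi_me_1$ and $D_{11}V^0=\varepsilon_m\chi_m>0$, so $\nu>0$.

Distinct planar trajectories do not meet, so $u_1^0\ne0$ in every other open layer. Above $y=1$ no component vanishes. Below $y=1$ we have $u_n^0\ne0$, and $D_{jj}V^0=0$ for $1<j<n$. Hence $x$ is grazing of order $\infty$, and Theorem 5.3 gives the following result.

**Theorem 6.2** *For each $n\ge2$ there are a smooth eikonal problem on a box, a region of strong regularity satisfying Assumption 2.1, and a nonempty open set $U\subset Q^*$ with the following property. For every nonempty open $U'\subset U$ and every $M$ there is $\kappa>0$ such that, for all small $h$ and all weights with sum one,*
$$\Big\|\sum_{m=1}^M\mu_mV^{mh}-V^0\Big\|_{\infty,U'}\ge\kappa h^{3/2},\qquad\Big\|\sum_{m=1}^M\mu_mu^{mh}-u^0\Big\|_{\infty,U'}\ge\kappa h .$$

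**Example 2:** The second example is polynomial and realizes any finite order $k\ge2$. Define $g:\mathbb R\to\mathbb R^{n-1}$ by $g(0)=0$ and
$$g_1'(y)=y(y-1)^k,\qquad g_j'(y)=1+(y-1)^{2n+1}\quad(1<j<n).$$
Put $z=x'-g(y)$, and let the symmetric matrix $A(y)$ be given by
$$\tfrac12\langle z,A(y)z\rangle=yz_1\Big(\tfrac12z_1+\sum_{j=2}^{n-1}(y-1)^{j-1}z_j\Big).$$
Let
$$W=\int_0^y\big(1+\|g'\|^2\big)+\langle g'(y),z\rangle+\tfrac12\langle z,A(y)z\rangle .$$
Then $W=0$ for $y=0$, and $DW=(g'(y),1)$ for $z=0$. Thus $X(t)=(g(2-t),2-t)$ is a trajectory, and Lemma 6.1 applies to a small closed ball $K$ about $x_0=X(0)$. We take $K$ so small that $K\subset Q^*$.

Along $X$, the component $u_1^0$ has a zero of multiplicity $k$ at $t=1$, where $D_{11}V^0=-D_1u_1^0=1$. All other zeros occur at $t=2$ and are simple. Hence $x_0$ is grazing of order $k$, and $K$ has type $k$ if it is small enough. The exponents in Theorem 5.1 are therefore sharp for every $k\ge2$.

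It remains to show that $k=n$ is the generic bound. For fixed $G$ and compact $K\subset\overline G$, let $\mathcal D(G,K)$ be the set of data $(a,b,c)$ for which $K$ lies in a region of strong regularity satisfying Assumption 2.1. We use the topology of $C^\infty(\overline G)$. The next lemma rests on the classical method of characteristics; see [5, 6].

**Lemma 6.3** *Given data in $\mathcal D(G,K)$, take $\zeta$ from Lemma 2.2. For all nearby data, $\{\zeta>2\}$ is a region of strong regularity. On this set the perturbed value functions converge uniformly to $V^0$, with all derivatives, as the data converge. In particular, $\mathcal D(G,K)$ is open.*

**Proof.** On $\Gamma$, the normal derivative $d=D_nV^0$ is the unique positive root of $b_nd-\frac12a_{nn}d^2+c=0$, and this root is simple. The backward characteristics from $\Gamma$ parametrize $Q$ diffeomorphically. For nearby data they still parametrize a relative neighborhood of the support of $\zeta$. They yield a smooth solution $W$ of the perturbed dynamic programming equation, which vanishes on $\Gamma$ and is close to $V^0$.

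The feedback $v$ associated with $W$ satisfies $\langle v,D\zeta\rangle>0$ and $\langle v,D\tau\rangle\le-\frac12$ on $\{\zeta\ge1\}$. Its trajectory from $x\in\{\zeta>2\}$ therefore stays in that set and exits nontangentially, with cost $W(x)$.

Consider any path from $x$ whose perturbed cost is at most $W(x)$. The ratio of the two running costs is uniformly close to one. Hence the path has bounded duration and original cost at most $V^0(x)+\eta$, where $\eta$ is small with the perturbation. By (2.1), $\int\|\dot X-u^0(X)\|^2dt\le C\eta$ for as long as $\zeta(X)>1$. During this time $\zeta(X)\ge2-C\sqrt\eta$, so the path never leaves $\{\zeta>1\}$. The identity (2.1) for $W$ and the perturbed data now shows that the path is the trajectory of $v$. ■

**Theorem 6.4** *Let $n\ge2$.*

(i) *The data for which $K$ has type $n$ are open and dense in $\mathcal D(G,K)$. For these data, Theorem 5.1 holds with $\alpha=1/n$.*

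(ii) *There are a box $G$, a closed ball $K$, and an open subset of $\mathcal D(G,K)$ containing an eikonal problem, with the following property. For all data in this subset, $K\subset Q^*$ and the interior of $K$ contains a point which is grazing of order $n$. Thus the lower bounds of Theorem 5.3 hold there with $\alpha=1/n$.*

**Proof.** (i) Openness follows from Lemma 6.3 and the continuous dependence of trajectories.

For density, let $P$ be a small $\mathbb R^n$-valued polynomial of degree at most $n$. With the convention of Remark 2.3, consider the data
$$(a,\ b+P,\ c-\langle P,DV^0\rangle).$$
The function $V^0$ solves the perturbed equation near the support of $\zeta$. Hence $W=V^0$ in the proof of Lemma 6.3, and the new feedback is $v=u^0+P$. It does not vanish on a fixed open neighborhood in $\mathbb R^n$ of that support.

For fixed $i$ and $x$ in this neighborhood, the map
$$(x,P)\mapsto\big(\langle v,D\rangle^lv_i(x)\big)_{l=0}^n\in\mathbb R^{n+1}$$
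is a submersion. Indeed, varying $P$ in the direction $e_i\langle v(x),\,\cdot-x\rangle^l$ leaves the entries of index less than $l$ unchanged, and changes entry $l$ at the rate $l!\,\|v(x)\|^{2l}$.

The zero set of this map has codimension $n+1$, while $x$ has only $n$ coordinates. Its projection to the space of polynomials therefore has measure zero. So $K$ has type $n$ for almost every small $P$.

(ii) Take Example 2 with $k=n$. The map
$$\Xi=\big(\langle u^0,D\rangle^lu_1^0\big)_{l=0}^{n-1}$$
vanishes at $X(1)$. We show that its derivative there is nonsingular.

Take a vector in the kernel and transport it by the linearized flow along $X$. Write the result as $(\hat z(t),\hat y(t))$ in the coordinates $(z,y)$, and put $s=y-1=1-t$. The corresponding variation of $u_1^0$ is $O(s^n)$. From the formula for $W$,
$$g_1''\hat y+(A\hat z)_1=O(s^n),\tag{6.1}$$
$$\frac{d\hat z}{dt}=-A\hat z+g'\big(\langle g'',\hat z\rangle-\langle g',A\hat z\rangle\big).\tag{6.2}$$

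We have $g_1'=O(s^n)$ and $g''=O(s^{n-1})$. By (6.1), $(A\hat z)_1=O(s^{n-1})$, and in particular $\hat z_1(1)=0$. The first component of (6.2) now gives $\hat z_1=O(s^n)$. The other components of $A\hat z$ are multiples of $\hat z_1$, so (6.2) gives $\hat z(t)=\hat z(1)+O(s^n)$. Consequently
$$\sum_{j=1}^{n-1}s^{j-1}\hat z_j(1)=O(s^{n-1}).$$
This forces $\hat z(1)=0$, and hence $\hat z\equiv0$. Since $g_1''\sim ns^{n-1}$, (6.1) gives $\hat y(1)=0$. The kernel is therefore trivial.

By Lemma 6.3 and the inverse function theorem, for all nearby data the map $\Xi$ has exactly one zero near $X(1)$. Following the perturbed flow backward from this zero for time one, we reach an interior point of $K$. Along the resulting trajectory this zero of $u_1^0$ has multiplicity exactly $n$, and $D_1u_1^0$ and $D_{11}V^0$ remain nonzero there.

Any other zero of $u_1^0$ near $X(1)$ has multiplicity less than $n$, by the uniqueness of the zero of $\Xi$. All remaining zeros of the components are simple, and $K\subset Q^*$, by continuity. The interior point is thus grazing of order $n$. ■
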